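\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}

\title{A Short Proof of Identification for the\\
Incremental Causal Effect of Time to Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider interventions that multiply the hazard of starting a treatment by a positive function of time and covariates. \citet{ying2025} identified the resulting mean outcome by inverse probability weighting, without positivity. We give a simpler proof of their formula. Restarting the treatment clock at the end of follow-up removes the censoring, and holding the subject's potential outcomes fixed removes the outcome regression. What remains is one product of densities inside one integral. We also show that the formula fails if its assumptions are read with no regularity at all. We prove it under the conventions implicit in the original proof, and under two explicit alternatives.
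\end{abstract}

\section{Introduction}

An example from \citet{zhao2026} illustrates the question. Women in a cervical cancer screening program who test negative for HPV wait some time before they are tested again. One would like to know how many lesions would be detected if the rate of retesting were, say, halved. Such a policy does not give anyone an appointment date. It changes the distribution of the waiting time.

A policy that perturbs the observed treatment distribution in this way is called an incremental intervention \citep{kennedy2019}. \citet{ying2025} formulated it for a continuous time to treatment as a multiplication of the hazard function. Their main result, Theorem~1 of that paper, expresses the mean outcome under the intervention as a weighted mean of the observed outcome. The proof conditions on the treatment time, splits the population into those treated and those untreated at the end of follow-up, converts the counterfactual regression in each part into an observed regression, and then changes measure.

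In this paper we show that the split and the regressions can be avoided. First, nothing depends on when treatment would have begun after follow-up ends, so we may choose that part of the distribution for our convenience. With a suitable choice the weight is the ratio of two ordinary densities. Second, we average over the treatment time with the subject held fixed. The potential outcomes are then just a function of time, and the formula takes three equalities.

The statement needs one qualification. Read literally, with no regularity conditions, the theorem is false, as two small examples below show. Our Theorem~\ref{thm:iden} therefore lists the conditions that the original proof uses tacitly, together with two alternatives. It covers every case in which that proof is valid.

Section~\ref{sec:pos} explains why positivity plays no role, and Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:approach} states the theorem and compares the proofs. Section~\ref{sec:ex} shows that the regularity conditions cannot be dropped, and Section~\ref{sec:con} concludes. Complete proofs are in Appendix~\ref{app}.

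\subsection{Positivity assumption}\label{sec:pos}

Weighting formulas usually divide by the probability of the treatment received, and need every treatment of interest to be possible for every subject. Our argument only multiplies the treatment density by a weight. The hazard may therefore vanish on any set of times and covariate values, and some subjects may never be treated. Subjects who are certain to be treated are also allowed, provided that they remain so under the intervention. This holds, for instance, for every constant multiplier.

\section{Related Work}\label{sec:lit}

The closest work is \citet{ying2025}, to whom the estimand and the formula are due. Their Appendix~A.1 gives a chain of seven equalities, followed by an informal comparison of three joint densities. \citet[Remark~1]{zhao2026} condense this comparison into a ratio of two censored likelihoods, which they present as a heuristic. These are the shortest derivations we know. \citet{kennedy2019} and \citet{schindl2024} identify incremental effects for binary and for continuous exposures, also by way of the outcome regression and the g-formula of \citet{robins1986}.

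Likelihood ratios for a change of treatment intensity appear in more general counting process models in \citet{roysland2011} and \citet{rytgaard2025}. \citet{ryalen2026} develop identification with potential outcomes for marked point processes. We need none of this theory, although our restart of the clock can be seen as an elementary way of stopping a likelihood ratio process.

Treating the outcomes as fixed and averaging over the assignment is the classical viewpoint of \citet{neyman1923} and \citet{horvitz1952}, and the identity that results is importance sampling. \citet{gill2001} pointed out that conditioning on the value of a continuous treatment needs care, and imposed continuity conditions for this reason. Our first example adapts the textbook example of two processes that agree almost surely at each fixed time but have different paths \citep[Section~1.1]{karatzas1991}. From the theory of stopping times we also borrow the device of rounding a random time up to a grid. Our contribution is to combine these standard ideas into a shorter and complete argument.

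\section{Proposed approach}\label{sec:approach}

\subsection{Estimand and Inverse Probability Weighted Identification}

Let $L$ denote baseline covariates, $T\in[0,\infty]$ the time to treatment, and $Y$ a real outcome measured at a fixed time $\tau$. The data are $(Y,T\wedge\tau,\Delta,L)$, where $\Delta=\1(T<\tau)$. Given $L=l$, the time $T$ has hazard $\lambda(t|l)$ and cumulative hazard $\Lambda(t|l)=\int_0^t\lambda(s|l)\,ds$. That is, it has density $\lambda e^{-\Lambda}$ on $[0,\tau)$ and is at least $\tau$ with probability $e^{-\Lambda(\tau|l)}$. We put $\lambda=0$ where nobody is at risk, and $e^{-\infty}=0$. The potential outcome under treatment at time $t$ is $Y_t$, with $Y_t=Y_\tau$ for $t\ge\tau$.

Fix a measurable function $\theta(t,l)>0$ and write $\Lambda_\theta(t|l)=\int_0^t\theta(s,l)\lambda(s|l)\,ds$. The intervention draws a time $T(\theta)$ with hazard $\theta\lambda$, using only $L$ and a randomizer that is independent of all the subject's variables. The estimand and the weight are
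\begin{equation}
\psi(\theta)=\E(Y_{T(\theta)}),\qquad
W=\theta(T,L)^{\Delta}\,e^{-\int_0^{T\wedge\tau}\{\theta(t,L)-1\}\,d\Lambda(t|L)}.
\end{equation}
Throughout, the expectations of $Y$, $WY$ and $Y_{T(\theta)}$ are taken to be finite. The two causal assumptions are those of \citet{ying2025}.

\begin{assump}[Consistency]\label{a:cons}
$Y=Y_{T\wedge\tau}$.
\end{assump}

\begin{assump}[No Unmeasured Confounding]\label{a:nuc}
$T\perp Y_t\mid L$ for every $t\in[0,\tau]$.
\end{assump}

Two regularity conditions are needed as well.

\begin{assump}[Certain Treatment Stays Certain]\label{a:cert}
For $t\le\tau$, if $\Lambda(t|l)=\infty$ then $\Lambda_\theta(t|l)=\infty$.
\end{assump}

This is automatic if $\Lambda(\tau|l)$ is finite or $\theta(\cdot,l)$ is bounded away from zero. The original proof uses it in its last equality, where absolute continuity is required. The next condition connects the outcomes at fixed times, which are the subject of Assumption~\ref{a:nuc}, with the outcome at a random time.

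\begin{assump}[Evaluation at a Random Time]\label{a:eval}
At least one of the following holds.
\begin{itemize}
\item[(a)] $Y_t=g(t,L,U)$ for all $t$, where $g$ is measurable and $U$ is a random element describing the subject, with $T\perp U\mid L$.
\item[(b)] There is a measurable $m$ with $m(t,L)=\E(Y_t|L)$ for each $t$, such that $\E(Y_S|S,L)=m(S,L)$ for $S=T\wedge\tau$ and for $S=T(\theta)\wedge\tau$.
\item[(c)] The paths $t\mapsto Y_t$ are right-continuous.
\end{itemize}
\end{assump}

Version (a) is the usual structural meaning of no unmeasured confounding, and puts no restriction on the shape of the paths. Version (b) is the substitution rule applied in the third to sixth equalities of the original proof. Version (c) adds no independence requirement to Assumption~\ref{a:nuc}.

\begin{thm}[IPW Identification]\label{thm:iden}
Under Assumptions~\ref{a:cons}--\ref{a:eval},
\begin{equation}\label{eq:iden}
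\psi(\theta)=\E\left[\theta(T,L)^{\Delta}\,e^{-\int_0^{T\wedge\tau}\{\theta(t,L)-1\}\,d\Lambda(t|L)}\,Y\right].
\end{equation}
\end{thm}

The reason is as follows. We may take $\lambda=\theta=1$ after $\tau$. Then $T$ and $T(\theta)$ have ordinary densities $f$ and $f_\theta$ given $L$, and $W=w(T,L)$ with $wf=f_\theta$. Holding the subject fixed,
\[
\E(WY)=\E\int_0^\infty Y_t\,w(t,L)f(t|L)\,dt=\E\int_0^\infty Y_t\,f_\theta(t|L)\,dt=\E(Y_{T(\theta)}).
\]
Under (a) this is the entire proof. Versions (b) and (c) follow by applying the same line to $m(t,L)$ and to one $Y_t$ at a time.

\subsection{Comparison with the Earlier Proofs}

The cancellation $wf=f_\theta$ is common to our proof and the earlier ones. The saving is in what surrounds it. The earlier derivations work with a censored likelihood, which has a continuous part for the treated and an atom for the untreated, and with a joint law that includes the outcome. We have a single Lebesgue integral in $t$. The exponent $\Delta$ and the limit $T\wedge\tau$ in \eqref{eq:iden} merely record that $\theta=1$ after $\tau$. No outcome density and no Radon--Nikodym theorem is used, under any version of Assumption~\ref{a:eval}.

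The earlier proof also passes through $\E(Y_t|T=t,L=l)$, which conditions on a null event and is the one delicate step. Under (a) or (c) we never condition on the treatment time. In these two cases the argument gives, in addition, the whole counterfactual distribution: $\P(Y_{T(\theta)}\in B)=\E\{W\1(Y\in B)\}$ for every Borel set $B$.

\section{Necessity of the Regularity Conditions}\label{sec:ex}

Both examples have $\tau=1$ and no covariates.

\subsection{Evaluation at a Random Time}

Let $T$ be standard exponential, let $\theta$ be constant, and put $Y_t=\1(t=T<1)$ and $Y=\Delta$. Assumptions~\ref{a:cons} and~\ref{a:cert} hold. So does Assumption~\ref{a:nuc}, because each $Y_t$ is zero almost surely. Since $\P\{T(\theta)=T<1\}=0$, we have $\psi(\theta)=0$, whereas
\[
\E(WY)=\int_0^1\theta e^{-(\theta-1)t}e^{-t}\,dt=1-e^{-\theta}.
\]
Allowing $T(\theta)$ to depend on $T$ would not help. Under any coupling $Y_{T(\theta)}\le\Delta$, so $\psi(\theta)\le1-e^{-1}$, and \eqref{eq:iden} fails for every $\theta>1$.

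More generally, for bounded outcomes, version (b) is forced once the formula is to hold within strata of $L$.

\begin{prp}[Necessity]\label{prp:nec}
Let Assumption~\ref{a:cons} hold, and let the process $Y_t$ be bounded and jointly measurable. If $\E(Y_{T(\theta)}|L)=\E(WY|L)$ almost surely for every measurable $\theta$ with values in $[1/2,2]$, then Assumption~\ref{a:eval}(b) holds.
\end{prp}

\subsection{Subjects Who Are Certain to Be Treated}

Let $T$ be uniform on $(0,1)$, so that $\lambda(t)=1/(1-t)$. Take $\theta(t)=1-t$ for $t<1$, and $Y=Y_t\equiv1$. Every assumption except Assumption~\ref{a:cert} holds, and $\psi(\theta)=1$. However $W=e^{-T}$, so $\E(WY)=1-e^{-1}$. The intervention leaves a fraction $e^{-1}$ untreated, and the data contain no untreated subject to represent them.

\section{Conclusion}\label{sec:con}

We have reduced the identification theorem of \citet{ying2025} to a restart of the treatment clock and one importance sampling identity, and have made explicit the regularity on which it depends. Their estimation results are not revisited here. It would be interesting to know whether an equally elementary proof exists with time-varying confounders, where the treatment hazard depends on a history that the treatment itself affects.

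\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:iden}}

\paragraph{Restart the clock.}
If $T\ge\tau$, replace $T$ by $\tau$ plus an independent standard exponential variable, and do likewise for $T(\theta)$. This preserves the assumptions and both sides of \eqref{eq:iden}, and amounts to setting $\lambda=\theta=1$ on $[\tau,\infty)$. Given $L$, the two times now have densities $f=\lambda e^{-\Lambda}$ and $f_\theta=\theta\lambda e^{-\Lambda_\theta}$ on $[0,\infty)$, and $W=w(T,L)$ with $w=\theta e^{\Lambda-\Lambda_\theta}$. Thus $wf=f_\theta$. (Where $\Lambda=\infty$, put $w=0$. Both densities vanish there, by Assumption~\ref{a:cert}.)

\paragraph{Hold the subject fixed.}
Let $U$ be any variable describing the subject with $T\perp U\mid L$. Given $(L,U)$, the densities of $T$ and $T(\theta)$ are still $f$ and $f_\theta$. So for every measurable $g\ge0$,
\begin{equation}\label{eq:key}
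\begin{split}
\E\{W g(T,L,U)\}&=\E\int_0^\infty g(t,L,U)\,w(t,L)f(t|L)\,dt\\
&=\E\int_0^\infty g(t,L,U)\,f_\theta(t|L)\,dt=\E\{g(T(\theta),L,U)\}.
\end{split}
\end{equation}
Taking positive and negative parts extends this to signed $g$. Since $Y=Y_T$ by Assumption~\ref{a:cons}, under (a) this is \eqref{eq:iden}. \qed

\paragraph{Under (b).}
The weight $W$ is a function of $(T\wedge\tau,L)$, so \eqref{eq:key} with $g=m(t\wedge\tau,l)$ and constant $U$ gives
\[
\E(WY)=\E\{W m(T\wedge\tau,L)\}=\E\{m(T(\theta)\wedge\tau,L)\}=\psi(\theta). \tag*{\qed}
\]

\paragraph{Under (c).}
Let $\phi:\mathbb{R}\to[0,1]$ be continuous. By Assumption~\ref{a:nuc} we may apply \eqref{eq:key} with $U=Y_{k/n}$ and $g=\1(\lceil nt\rceil=k)\,\phi(u)$. Summing over $k\ge0$ gives
\[
\E\{W\phi(Y_{\lceil nT\rceil/n})\}=\E\{\phi(Y_{\lceil nT(\theta)\rceil/n})\}.
\]
The case $\phi\equiv1$ shows that $\E(W)=1$. Letting $n\to\infty$, right-continuity and dominated convergence give $\E\{W\phi(Y)\}=\E\{\phi(Y_{T(\theta)})\}$. Hence the law of $Y$ under $W\,d\P$ is the law of $Y_{T(\theta)}$, and their means agree. \qed

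\subsection{Proof of Proposition~\ref{prp:nec}}

Choose a bounded, jointly measurable $m$ with $m(t,L)=\E(Y_t|L)$ for each $t$. One exists by a monotone class argument. Because $T(\theta)$ is drawn with an independent randomizer, Fubini's theorem gives the half of (b) that concerns $T(\theta)$. It remains to show that
\[
D=\E(Y|X,L)-m(X,L)
\]
vanishes, where $X=T\wedge\tau$. Any $\theta$ with values in $[1/2,2]$ satisfies Assumption~\ref{a:cert}. So the hypothesis and \eqref{eq:key}, applied with $g=m(t\wedge\tau,l)\1(l\in B)$ for arbitrary measurable $B$, give $\E(WD|L)=0$. In particular $\theta\equiv1$ gives $\E(D|L)=0$.

Now define
\[
a(X,L)=\frac{1+\1(D>0)}{1+\P(D>0|L)},\qquad
A(t|l)=\E\{a(X,L)\1(X\ge t)\mid L=l\}.
\]
Take $\theta=ae^{-\Lambda}/A$ where $t<\tau$ and $\Lambda<\infty$, and $\theta=1$ elsewhere. This is the ratio of $a$ to an average of $a$, so it lies in $[1/2,2]$. We have $A(0|l)=1$ and $\partial_tA=-a\lambda e^{-\Lambda}=-\theta\lambda A$ for almost every $t<\tau$, so $A=e^{-\Lambda_\theta}$. Therefore $W=\theta(X,L)^\Delta A(X|L)e^{\Lambda(X|L)}=a(X,L)$, where for $\Delta=0$ we used $A(\tau|l)=a(\tau,l)e^{-\Lambda(\tau|l)}$. For this $\theta$, the identity $\E(WD|L)=0$ reads $\E(D+D^+|L)=0$. Together with $\E(D|L)=0$ it gives $D=0$ almost surely. \qed

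\end{document}
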